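# A SHORTER PROOF OF THE LOCALIZATION PRINCIPLE FOR GLOBAL SADDLE POINTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We reprove both forms of Dolgopolik's localization principle for the global minimax exactness of merit functions in finite dimensions. Under the monotonicity and constancy assumptions of this principle, the saddle point inequalities for all large penalty parameters reduce to one inequality at one parameter. This yields the first form under its original assumptions, and the second form with one assumption removed. For the first form, our proof streamlines the known argument and keeps its compactness step. The larger simplification is in the applications, where a nested compact set argument replaces all analysis of sequences of minimizers. It gives, under their original assumptions, the localization theorems for He-Wu-Meng's Lagrangian, for nonlinear rescaling Lagrangians in semidefinite programming, and for an augmented Lagrangian for minimax problems.

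**Keywords.** Augmented Lagrangian; Global saddle point; Localization principle; Minimax exactness; Weak duality.

## 1. INTRODUCTION

A global saddle point of an augmented Lagrangian certifies global optimality even for a nonconvex problem [1, 2]. Conditions for its existence are known for mathematical programs [3, 4], semidefinite programs [5] and general cone constrained problems [6]. Many of them are instances of the *localization principle*: under a suitable boundedness condition, a multiplier that gives a local saddle point at every optimal solution also gives a global one. Dolgopolik developed this principle for augmented Lagrange multipliers [7], saddle points [6] and parametrically exact merit functions [8], and later for well-posed infinite dimensional problems [9].

Our subject is the minimax version of the principle, which is the main result of [10]. It has two abstract forms [10, Theorems 4.1 and 4.2] and three concrete ones [10, Theorems 5.1–5.3]. The proofs in [10], like those of [8, Theorems 3.1 and 3.2], follow global minimizers as the penalty parameter grows. The concrete forms also require a chain of duality results [10, Propositions 3.1–3.3, Theorem 3.1 and Corollary 3.1] and a separate study of the minimizers of each Lagrangian.

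We derive all five theorems from one elementary lemma and compactness, using no result of [10]. The lemma expresses the saddle point property through the supremum of the merit function over both the multiplier and the penalty parameter. The savings are as follows.

- The first form reduces to the single inequality (4.1). Its original proof is already short, and we keep the idea that a minimizer eventually enters the neighbourhood of a local saddle point. For this theorem taken alone, we claim a more economical argument but no new mechanism.
- The second form needs no case distinction. We also drop the assumption that a saddle multiplier at one optimal solution serves all the others.
- The concrete forms need neither minimizers nor sequences. Apart from lower semicontinuity, everything to be checked about a given Lagrangian concerns a fixed point $x$. In particular, the spectral estimates along sequences in the proof of [10, Theorem 5.2] disappear.

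The ingredients are classical. Our lemma adapts the usual description of saddle points by equality of primal and dual values; see [1], [2, Theorem 11.59], and [7, Proposition 4] for a criterion at a single penalty parameter. The nested set argument is the one used for Dini's theorem. A related covering argument for penalty functions on a compact set appears in [11, Theorem 2]. A pointwise limit in the penalty parameter is already taken, at a limit of minimizers, in the proof of [10, Theorem 5.3].

Section 2 fixes the notation, and Section 3 contains the lemma. The localization principle is proved in Section 4 and applied in Section 5.

## 2. PRELIMINARIES

Consider the problem

$$\min f(x)\quad\text{subject to}\quad x\in\Omega:=M\cap A, \tag{$\mathcal P$}$$

where $M$ and $A$ are subsets of a finite dimensional real normed space $X$, and $f\colon X\to\mathbb R\cup\{+\infty\}$. The optimal value $f_*$ is assumed to be finite, and the set $\Omega_*$ of globally optimal solutions to be nonempty.

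A *merit function* is any function $F\colon A\times\Lambda\times(0,+\infty)\to\mathbb R\cup\{+\infty\}$, where $\Lambda$ is a nonempty set. Its primal and dual functions are

$$p(x)=\sup_{\lambda\in\Lambda,\ c>0}F(x,\lambda,c),\qquad \Theta(\lambda,c)=\inf_{x\in A}F(x,\lambda,c).$$

The value $F(x,\lambda,c)$ lies between them, so weak duality holds:

$$\Theta(\lambda,c)\le p(x)\qquad\forall x\in A,\ \lambda\in\Lambda,\ c>0. \tag{2.1}$$

For $v\in\mathbb R$ put $S(\lambda,v,c)=\{x\in A\mid F(x,\lambda,c)<v\}$. The empty set counts as bounded.

## 3. SADDLE POINTS AND MINIMAX EXACTNESS

The notions defined in this section and the next are those of [10].

**Definition 3.1.** Let $x_*\in V\subseteq A$. A pair $(x_*,\lambda_*)$ is a *saddle point on $V$ with threshold* $c_*>0$ if, for every $c\ge c_*$, the value $F(x_*,\lambda_*,c)$ is finite and

$$F(x_*,\lambda,c)\le F(x_*,\lambda_*,c)\le F(x,\lambda_*,c)\qquad\forall\lambda\in\Lambda,\ x\in V. \tag{3.1}$$

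The saddle point is *global* if $V=A$, and *local* if $V=U\cap A$ for a neighbourhood $U$ of $x_*$. We write $\Lambda_{loc}$ for the set of all $\lambda$ such that $(y,\lambda)$ is a local saddle point for every $y\in\Omega_*$.

**Definition 3.2.** The function $F$ is *globally minimax exact*, with tuning parameter $\lambda_*$, if

1. the pairs $(y,\lambda_*)$, $y\in\Omega_*$, are global saddle points with a common threshold;
2. $x\in\Omega_*$ whenever $(x,\lambda_*)$ is a global saddle point.

It is so *with optimal value* $\Theta_*$ if, in addition, there is $c_0>0$ such that $F(x,\lambda,c)=\Theta_*$ for all global saddle points $(x,\lambda)$ and all $c\ge c_0$.

In [10] the common threshold is expressed as a common bound on the infima of the thresholds. This is equivalent, because any number greater than a threshold is again a threshold.

The assumptions of the localization principle, numbered as in [10], are the following. In each of them $x\in A$.

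- **(A1)** $F(x,\lambda,c)$ is nondecreasing in $c$.
- **(A2)** If $(x,\lambda)$ is a global saddle point, then the pairs $(y,\lambda)$, $y\in\Omega_*$, are global saddle points with a common threshold.
- **(A3)** If $(x,\lambda)$ is a global saddle point, then $x\in\Omega_*$.
- **(A4)** If $F(x,\cdot,c)$ attains a finite maximum at $\lambda$ for some $c$, then $F(x,\lambda,\cdot)$ is constant.

**Lemma 3.1.** *Assume (A1) and (A4), and let $x_*\in V\subseteq A$. Then $(x_*,\lambda_*)$ is a saddle point on $V$ with threshold $c_*$ if and only if $p(x_*)$ is finite and*

$$p(x_*)\le\inf_{x\in V}F(x,\lambda_*,c_*). \tag{3.2}$$

*In this case $F(x_*,\lambda_*,\cdot)\equiv p(x_*)$.*

*Proof.* At a saddle point, $F(x_*,\lambda_*,\cdot)$ is a finite constant $v$ by (A4). Moreover, $F(x_*,\lambda,c)\le F(x_*,\lambda,c+c_*)\le v$ for all $\lambda$ and $c$. Hence $p(x_*)=v$, and (3.2) is the right-hand inequality in (3.1) at $c=c_*$.

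Conversely, (3.2) and (A1) give $F(x_*,\lambda,c)\le p(x_*)\le F(x,\lambda_*,c)$ for $\lambda\in\Lambda$, $x\in V$ and $c\ge c_*$. Taking $(x,\lambda)=(x_*,\lambda_*)$ identifies the middle term as $F(x_*,\lambda_*,c)$. $\square$

## 4. LOCALIZATION PRINCIPLE

Two properties relate the parameter $c$ to the problem $(\mathcal P)$.

**Definition 4.1.** Fix $\lambda_*\in\Lambda$. By a *sequence of minimizers* we mean points $x_n\in\arg\min_{x\in A}F(x,\lambda_*,c_n)$, where $c_n$ increases to $+\infty$.

The function $F$ is *penalty-like* for $\lambda_*$ if some sequence of minimizers is bounded and has all its cluster points in $\Omega_*$. It is *penalty-type* for $\lambda_*$ if there is $\bar c>0$ such that every sequence of minimizers with $c_n\ge\bar c$ has all its cluster points in $\Omega_*$.

**Theorem 4.1** (Localization principle I; [10, Theorem 4.1]). *Assume (A1)–(A4). Then $F$ is globally minimax exact if and only if it is penalty-like for some $\lambda_*\in\Lambda_{loc}$.*

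*Proof.* If $F$ is exact with tuning parameter $\lambda_*$, then $\lambda_*\in\Lambda_{loc}$, and any constant sequence in $\Omega_*$ is a sequence of minimizers.

Conversely, the bounded sequence $\{x_n\}$ of Definition 4.1 has a cluster point $x_*\in\Omega_*$. Let $U$ and $c_*$ be a neighbourhood and a threshold for the local saddle point $(x_*,\lambda_*)$. Choose one index $n$ with $x_n\in U$ and $c_n\ge c_*$. By Lemma 3.1, $p(x_*)$ is finite and

$$p(x_*)\le F(x_n,\lambda_*,c_n)=\Theta(\lambda_*,c_n). \tag{4.1}$$

This is (3.2) for $V=A$, so $(x_*,\lambda_*)$ is a global saddle point. Now (A2) and (A3) give the two requirements of Definition 3.2. $\square$

The next statement is [10, Theorem 4.2] without assumption (A2).

**Theorem 4.2** (Localization principle II). *Let $A$ be closed, let each $F(\cdot,\lambda,c)$ be lower semicontinuous (l.s.c.) on $A$, and let $F$ be penalty-type for every $\lambda\in\Lambda_{loc}$. Assume (A1), (A3) and (A4). Then $F$ is globally minimax exact with optimal value $\Theta_*\in\mathbb R$ if and only if there are $\lambda_*\in\Lambda_{loc}$, $c_0>0$ and a bounded set $K$ such that*

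$$F(y,\lambda_*,c)=\Theta_*,\qquad S(\lambda_*,\Theta_*,c)\subseteq K\qquad\forall y\in\Omega_*,\ c\ge c_0. \tag{4.2}$$

*Proof.* If $F$ is exact with tuning parameter $\lambda_*$ and optimal value $\Theta_*$, then $\lambda_*\in\Lambda_{loc}$, and (4.2) holds for large $c_0$ with $K=\emptyset$.

For the converse, let $B$ be a closed ball containing $K$ and a point of $\Omega_*$. For $c\ge c_0$ the function $F(\cdot,\lambda_*,c)$ attains its minimum on the compact set $A\cap B$. By (4.2), this minimum is at most $\Theta_*$, while the values on $A\setminus B$ are at least $\Theta_*$. Thus $B$ contains a sequence of minimizers with $c_n\ge\max\{c_0,\bar c\}$. Since $F$ is penalty-type, this sequence has a cluster point $x_*\in\Omega_*$. Therefore (4.1), whose derivation did not use (A2), holds for some $n$.

By Lemma 3.1 and (4.2), $p\equiv\Theta_*$ on $\Omega_*$. So (4.1) gives $p(y)\le\Theta(\lambda_*,c_n)$ for every $y\in\Omega_*$, and all the pairs $(y,\lambda_*)$ are global saddle points with threshold $c_n$. Together with (A3), this proves exactness.

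Finally, if $(x,\lambda)$ is any global saddle point, with threshold $c$, then Lemma 3.1 and (2.1) yield

$$p(x)\le\Theta(\lambda,c)\le p(x_*)\le\Theta(\lambda_*,c_n)\le p(x).$$

Hence $F(x,\lambda,\cdot)\equiv p(x)=p(x_*)=\Theta_*$. $\square$

**Remark 4.1.** None of (A1)–(A4) can be omitted from Theorem 4.1. Take $A=\{0,1\}\subset\mathbb R$ and $f\equiv0$. Unless stated otherwise, let $M=\{0\}$ and let $\Lambda$ be a singleton. Each function below violates only the indicated assumption.

- (A1): $F=(-1)^{\lfloor c\rfloor}\lambda x$, with $\Lambda=\mathbb Z\setminus\{0\}$.
- (A2): $F=x$, with $M=A$.
- (A3): $F=0$.
- (A4): $F=c+x\sin c$.

Each is penalty-like for some $\lambda_*\in\Lambda_{loc}$, with $x_n\equiv0$, and none is globally minimax exact.

For the Lagrangians of the next section, minimizers can be avoided altogether. These Lagrangians have the following property.

- **(A5)** For every $c>0$, the supremum $\sup_\lambda F(x,\lambda,c)$ equals $f(x)$ on $\Omega$ and $+\infty$ on $A\setminus\Omega$. For $x\in\Omega$, the set $\{\lambda\mid F(x,\lambda,c)=f(x)\}$ does not depend on $c$.

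Under (A5), a finite maximum of $F(x,\cdot,c)$ can occur only for $x\in\Omega$, and it equals $f(x)$. Thus (A5) implies (A4). Define

$$Z(\lambda)=\Big\{x\in A\ \Big|\ \sup_{c>0}F(x,\lambda,c)\le f_*\Big\}.$$

**Theorem 4.3** (Localization principle III). *Let $A$ be closed, let each $F(\cdot,\lambda,c)$ be l.s.c. on $A$, and assume (A1) and (A5). Fix $\lambda_*\in\Lambda$ and write $S_c=S(\lambda_*,f_*,c)$. The following are equivalent:*

*(a) $(x,\lambda_*)$ is a global saddle point for some $x$;*

*(b) $F$ is globally minimax exact with tuning parameter $\lambda_*$ and optimal value $f_*$;*

*(c) some $S_c$ is empty;*

*(d) some $S_{c_0}$ is bounded, and each $z\in Z(\lambda_*)$ has a neighbourhood disjoint from some $S_c$.*

*These statements imply that $\lambda_*\in\Lambda_{loc}$. Conversely, they hold if $\lambda_*\in\Lambda_{loc}$, $Z(\lambda_*)=\Omega_*$, and some $S_{c_0}$ is bounded.*

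*Proof.* By (A5) and (2.1), $\Theta\le f_*\le p$, and $p=f_*$ exactly on $\Omega_*$. By Lemma 3.1, a pair $(x,\lambda)$ is therefore a global saddle point with threshold $c$ if and only if $x\in\Omega_*$ and $S(\lambda,f_*,c)=\emptyset$. In that case $F(x,\lambda,\cdot)\equiv f_*$. Hence (a), (b) and (c) are equivalent, and they imply both (d) and $\lambda_*\in\Lambda_{loc}$.

Suppose that (d) holds and (c) fails. By (A1), the sets $\operatorname{cl}S_c$ decrease as $c$ grows. They are nonempty, and compact for $c\ge c_0$, so they have a common point $z\in A$. Lower semicontinuity gives $F(z,\lambda_*,c)\le f_*$ for all $c$, that is, $z\in Z(\lambda_*)$. But every neighbourhood of $z$ meets every $S_c$, contrary to (d).

For the last claim, let $\lambda_*\in\Lambda_{loc}$. At each $z\in\Omega_*$ we have $p(z)=f_*$, so (3.2) provides the neighbourhood required in (d). $\square$

## 5. APPLICATIONS OF THE LOCALIZATION PRINCIPLE

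We now recover [10, Theorems 5.1–5.3] from Theorem 4.3. Throughout, $X=\mathbb R^d$, and the merit function is an augmented Lagrangian $\mathcal L$.

### 5.1. Example I: He-Wu-Meng's augmented Lagrangian

Let $M=\{x\mid g_i(x)\le0,\ 1\le i\le m\}$ with real-valued $g_i$, and let $\Lambda=\mathbb R^m$. After a change of variable, the Lagrangian of [12] reads

$$\mathcal L(x,\lambda,c)=f(x)+\sum_{i=1}^m\Phi(g_i(x),\lambda_i,c),\qquad \Phi(y,a,c)=\int_0^y\Big(\sqrt{c^2s^2+a^2}+cs\Big)\,ds.$$

**Theorem 5.1.** *Let $A$ be closed, let $f$ be l.s.c. on $A$, and let the $g_i$ be continuous on $A$. The following are equivalent:*

1. *$\mathcal L$ has a global saddle point;*
2. *$\mathcal L$ is globally minimax exact with optimal value $f_*$;*
3. *$S(\lambda_*,f_*,c_0)$ is bounded for some $\lambda_*\in\Lambda_{loc}$ and $c_0>0$.*

*Proof.* The function $t\mapsto\sqrt{t^2+a^2}+t$ is continuous, nonnegative and nondecreasing, and it tends to $0$ as $t\to-\infty$. Hence $\Phi$ is continuous in $y$ and nondecreasing in $c$. This gives lower semicontinuity and (A1).

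For $y\le0$ we have $\Phi\le0$, with equality exactly when $ay=0$, and $\Phi\to0$ as $c\to+\infty$ by dominated convergence. For $y>0$ we have $\Phi\ge\max\{|a|y,\,cy^2\}$. These facts give (A5). They also show that, as $c\to+\infty$, $\mathcal L$ tends to $f$ on $\Omega$ and to $+\infty$ on $A\setminus\Omega$. Thus $Z(\lambda)=\Omega_*$ for every $\lambda$, and Theorem 4.3 applies. $\square$

### 5.2. Example II: nonlinear rescaling Lagrangians for semidefinite programs

Let $M=\{x\mid G(x)\preceq0,\ h(x)=0\}$, where $G$ takes values in the real symmetric $\ell\times\ell$ matrices and $h$ in $\mathbb R^s$. The multipliers are the pairs $\lambda=(\mu,\nu)$ with $\mu\succeq0$ and $\nu\in\mathbb R^s$. Let $\psi,\xi\colon\mathbb R\to\mathbb R$ be convex $C^2$ functions such that

- $\psi$ is nondecreasing, $\psi(0)=0$, $\psi'(0)=1$, and $\psi'(t)\to0$ as $t\to-\infty$;
- $\xi(t)=0$ for $t\le0$, $\xi(t)>0$ for $t>0$, and $\xi(t)/t\to+\infty$ as $t\to+\infty$.

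Denote by $\Psi$ and $\Xi$ the matrix functions obtained by applying $\psi$ and $\xi$ to eigenvalues. As in [5, 10], put

$$\mathcal L(x,\lambda,c)=f(x)+\frac1c\operatorname{Tr}\big(\mu\Psi(cG(x))\big)+\frac1c\operatorname{Tr}\Xi(cG(x))+\langle\nu,h(x)\rangle+\frac c2\|h(x)\|^2.$$

**Theorem 5.2.** *Let $\psi$ and $\xi$ be as above, let $A$ be closed, let $f$ be l.s.c. on $A$, and let $G$ and $h$ be continuous on $A$. Then statements 1–3 of Theorem 5.1 are equivalent for this Lagrangian.*

*Proof.* The maps $\Psi$ and $\Xi$ are continuous, because $\psi$ and $\xi$ are uniform limits of polynomials on compact intervals. So $\mathcal L$ is l.s.c. in $x$.

Fix $x\in A$. Let $u_i$ be an orthonormal basis of eigenvectors of $G(x)$, with eigenvalues $\gamma_i$, and put $w_i=u_i^T\mu u_i\ge0$. Then

$$\mathcal L(x,\lambda,c)=f(x)+\sum_{i=1}^{\ell}\frac{w_i\psi(c\gamma_i)+\xi(c\gamma_i)}{c}+\langle\nu,h(x)\rangle+\frac c2\|h(x)\|^2.$$

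Each numerator is convex in $c$ and vanishes at $c=0$. Hence every term is nondecreasing in $c$, and (A1) holds. Note also that $\psi(t)$ has the sign of $t$.

If $x\in\Omega$, then $\mathcal L\le f(x)$. The sum vanishes exactly when $w_i\gamma_i=0$ for all $i$. This condition does not involve $c$, and it holds for $\mu=0$. Moreover, $\mathcal L\to f(x)$ as $c\to+\infty$, since $\psi(t)/t\to0$ as $t\to-\infty$.

If $x\notin\Omega$, then some $\gamma_i>0$ or $h(x)\ne0$. Accordingly, take $\lambda=(tu_iu_i^T,0)$ or $\lambda=(0,th(x))$ and let $t\to+\infty$. This gives $\sup_\lambda\mathcal L=+\infty$. For fixed $\lambda$, the term $\xi(c\gamma_i)/c$ or $c\|h(x)\|^2/2$ forces $\mathcal L\to+\infty$ as $c\to+\infty$.

Thus (A5) holds and $Z(\lambda)=\Omega_*$ for every $\lambda$, so Theorem 4.3 applies. $\square$

### 5.3. Example III: an augmented Lagrangian for minimax problems

Let $f=\max_{1\le j\le m}f_j$ with real-valued $f_j$, and let $M=\{x\mid h(x)=0\}$, where $h$ takes values in $\mathbb R^s$. The multipliers are the pairs $\lambda=(\alpha,\mu)$, with $\alpha$ in the standard simplex of $\mathbb R^m$ and $\mu\in\mathbb R^s$. The following Lagrangian was introduced in [10], building on [13]:

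$$\mathcal L(x,\lambda,c)=\frac1c\ln\sum_{j=1}^m\alpha_je^{cf_j(x)}+\langle\mu,h(x)\rangle+\frac c2\|h(x)\|^2.$$

Put $J(y)=\{j\mid f_j(y)=f(y)\}$. When $J(y)$ meets $\operatorname{supp}\alpha$, let $\Omega_*(y,\alpha)$ be the set of minimizers of $\max\{f_j\mid j\in J(y)\cap\operatorname{supp}\alpha\}$ over $\Omega$.

**Theorem 5.3.** *Let $A$ be closed, and let $h$ and the $f_j$ be continuous on $A$. Then $\mathcal L$ has a global saddle point if and only if it is globally minimax exact with optimal value $f_*$. In that case there are $\lambda_*=(\alpha_*,\mu_*)\in\Lambda_{loc}$ and $c_0>0$ such that $S(\lambda_*,f_*,c_0)$ is bounded and*

$$\Omega_*\subseteq\Omega_*(y,\alpha_*)\qquad\forall y\in\Omega_*. \tag{5.1}$$

*Conversely, these conditions, with equality in (5.1), imply that a global saddle point exists.*

*Proof.* The Lagrangian is continuous in $x$. Its first term is the logarithm of the weighted power mean of order $c$ of the numbers $e^{f_j(x)}$. This term is therefore nondecreasing in $c$ and tends to

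$$g_\alpha(x):=\max_{j\in\operatorname{supp}\alpha}f_j(x)\le f(x).$$

It equals $f(x)$ exactly when $\operatorname{supp}\alpha\subseteq J(x)$. Treating $h$ as in Example II, we obtain (A1), (A5) and

$$Z(\lambda)=\{x\in\Omega\mid g_\alpha(x)\le f_*\}.$$

Thus Theorem 4.3 applies. It gives the first assertion and the necessity of all the conditions other than (5.1).

Let $\lambda_*\in\Lambda_{loc}$ and $y\in\Omega_*$. Lemma 3.1 gives $\mathcal L(y,\lambda_*,\cdot)\equiv f(y)$, so $\operatorname{supp}\alpha_*\subseteq J(y)$. Consequently,

$$g_{\alpha_*}(y)=f_*,\qquad \Omega_*(y,\alpha_*)=\arg\min_{\Omega}g_{\alpha_*}.$$

If $\lambda_*$ is the multiplier of a global saddle point, then statement (c) of Theorem 4.3 gives $g_{\alpha_*}\ge\mathcal L(\cdot,\lambda_*,c)\ge f_*$ on $\Omega$ for some $c$. This proves (5.1).

Conversely, equality in (5.1) means that $g_{\alpha_*}$ has minimum $f_*$ on $\Omega$, attained exactly on $\Omega_*$. Hence $Z(\lambda_*)=\Omega_*$, and the last claim of Theorem 4.3 yields a global saddle point. $\square$

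**Remark 5.1.** The necessary and the sufficient conditions in Theorem 5.3 differ, as they do in [10]. Under the same assumptions, condition (d) of Theorem 4.3 is both necessary and sufficient. It asks for the local bound $\mathcal L(\cdot,\lambda_*,c)\ge f_*$ near every feasible point $z$ with $g_{\alpha_*}(z)\le f_*$, whether or not $z$ is optimal.

## 6. CONCLUSIONS

Under (A1) and (A4), a saddle point is described by the single inequality (3.2). Both abstract forms of the localization principle follow by evaluating this inequality at one global minimizer, and the second form does not need (A2). For l.s.c. merit functions on a closed set that satisfy (A1) and (A5), nested sublevel sets replace minimizers altogether. The three concrete localization theorems then reduce to computing a supremum in $\lambda$ and a limit in $c$ at a fixed point.
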